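# THE LIMITS OF COORDINATION IN CONCURRENT POSTERIOR SAMPLING: A CUBE-ROOT LAW FOR LAYERED MDPs WITH PRODUCT PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In concurrent posterior sampling, $G$ agents each draw a model from a shared posterior, and they may coordinate by correlating their draws. We determine how much regret this can save in layered tabular MDPs with bounded rewards and a prior that is independent across state-action pairs. If some coupling of the draws has per-agent Bayesian regret $R$ over $K$ episodes, then independent draws have regret at most $1+(K(1+R)/G)^{1/3}$, up to a factor polynomial in the size of the MDP and in $\log GK$. A five-state environment, with parameters depending on $K$ and $G$, attains this bound up to logarithms. In particular, two agents that split up once can have constant regret where two independent agents have regret $\Omega((K/\log K)^{1/3})$. The bound fails for correlated priors.

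## 1 INTRODUCTION

When several agents explore one environment and pool their data, it is wasteful for all of them to try the same thing. Posterior sampling gives a simple remedy: each agent draws its own model and acts optimally for it (Dimakopoulou & Van Roy, 2018). Ali Taïga, Courville & Bellemare (2022) observed that this recipe fixes only the marginal law of each draw. They used the remaining freedom to spread agents evenly over equally promising actions, and measured savings of about 40% in regret.

Their regret bound, of order $\sqrt{K/G}$ for $G$ agents and $K$ episodes, is the same for every joint law of the draws. They ask how coordinated algorithms can be modelled so as to obtain sharper bounds. Worst-case analysis cannot fully answer this, because coordination might help enormously on some priors and not at all on the hardest ones.

We compare couplings on the same prior. For layered MDPs with product priors, we prove a lower bound on the regret of every coupling in terms of the regret of independent sampling. For MDPs and teams of fixed size, it says that regret $K^\beta$ with $1/3<\beta\le1/2$ cannot be reduced below $K^{3\beta-1}$, up to logarithms. We then construct priors, depending on $K$, on which two agents following the principle of Ali Taïga et al. achieve this reduction. Coordination can therefore change the exponent of the regret. In this class of problems, it cannot do so when independent sampling has regret of order $\sqrt K$.

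## 2 PROBLEM FORMULATION

An MDP has horizon $H$, at most $S$ states and at most $A$ actions per state. We assume that it is *layered*: its states are partitioned into $\mathcal S_1,\dots,\mathcal S_{H+1}$, with one initial and one terminal state, and each transition leads to the next layer. A model $M$ assigns to each state-action pair $x$ a law $M_x$ for the reward, which lies in $[0,1]$, and the next state. We write $u_x^M=(r_x^M,P_x^M)\in\mathbb R^{S+1}$ for the mean reward and the transition vector. The policy $\pi_M$ is computed by backward induction in $M$, with ties broken in a fixed order.

The true model $M^*$ is drawn from a known prior. It is a *product prior* if the laws $M_x^*$ are independent. Their individual distributions are arbitrary.

A team of $G$ agents runs for $K$ episodes, and we set $N=GK$. Let $\mathcal H_k$ contain all trajectories and random seeds from before episode $k$. A *coupling* $\gamma$ is a rule that produces models $M_k^1,\dots,M_k^G$ from $\mathcal H_k$ and a fresh seed, such that each $M_k^g$ has the posterior law given $\mathcal H_k$. Agent $g$ then follows $\pi_{M_k^g}$ for one episode. This is Concurrent PSRL (Ali Taïga et al., 2022, Algorithm 1). The rule may depend on the prior and on $K$, and may use unlimited computation. We write $\gamma_{\rm ind}$ for conditionally independent draws. The per-agent Bayesian regret is

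$$R(\gamma)=\frac1G\sum_{k=1}^K\sum_{g=1}^G\mathbb E\Big[V_1^{M^*,\pi_{M^*}}-V_1^{M^*,\pi_{M_k^g}}\Big].$$

The notation $a\lesssim b$ means $a\le\kappa b$, where $\kappa$ is a universal polynomial in $S,A,H$ and $\ln 2N$.

## 3 HOW MUCH CAN A TEAM GAIN BY COORDINATING?

### 3.1 A lower bound for every coupling

Our main result compares any two couplings. Proofs are collected in Appendix B.

**Theorem 1.** *There is a universal polynomial $\kappa=\kappa(S,A,H,\ln 2N)$ such that, for every product prior on layered MDPs and all couplings $\gamma,\gamma'$,*

$$R(\gamma')\le\kappa\left[1+\left(\frac KG\big(1+R(\gamma)\big)\right)^{1/3}\right].$$

*In particular, if $R(\gamma_{\rm ind})\ge2\kappa$, then every coupling satisfies*

$$1+R(\gamma)\ge\frac GK\left(\frac{R(\gamma_{\rm ind})}{2\kappa}\right)^3.\tag{1}$$

The rate $\sqrt{K/G}$ is the positive fixed point of $R\mapsto GR^3/K$. If independent sampling is a factor $b$ below this rate, then coordination gains at most a further factor of about $b^2$.

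### 3.2 The issue with comparing two teams

There are two obstacles to such a comparison. First, the teams may end up knowing different things. An early success can give one team information that the other never obtains.

Second, information can increase the regret of posterior sampling. Consider a known arm of mean $1/2$ and an unknown arm. The unknown mean is barely below $1/2$ with probability $1-2\varepsilon$, barely above it with probability $\varepsilon$, and zero otherwise. One posterior sample has regret of order $\varepsilon^2$. After learning whether the first case holds, the expected regret is of order $\varepsilon$.

Section 5 deals with both obstacles. We first show that (1) is attained.

## 4 A FIVE-STATE ENVIRONMENT

### 4.1 Construction

Let $G,K\ge2$ and $\varepsilon\in[1/N,1]$. Set $\Delta=1/(8\sqrt{\varepsilon N})$ and $\delta=1/(2N)$. The horizon is three, and the five non-terminal states are as follows.

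| State | Action | Reward | Next state |
|---|---|---|---|
| $s_0$ | left | $1$ | $s_1'$ |
| $s_0$ | right | $U$ | $s_1$ |
| $s_1'$ | single action | $0$ | $z$ |
| $s_1$ | safe | $1/2$ | $o$ |
| $s_1$ | risky | Bernoulli$(\Theta)$ | $z$ with probability $\delta$, otherwise $o$ |
| $z$ | single action | $Z$ | terminal |
| $o$ | single action | $1/8$ | terminal |

The risky transition is independent of the reward. The three unknowns are independent and are drawn once:

- $U=0$ with probability $1/G$, and $U=1$ otherwise.
- $Z=1/4$ with probability $\varepsilon$, and $Z=0$ otherwise.
- $\Theta$ is uniform on $\{1/2-\Delta,\,1/2\}$.

Left is optimal exactly when $U=0$. The advantage of risky over safe is $\Theta-1/2+\delta(Z-1/8)$, and $\delta/8\le\Delta/2$. Hence risky is optimal at $s_1$ exactly when $\Theta=1/2$ and $Z=1/4$.

Call a coupling *splitting* if exactly one agent goes left in the first episode. Such couplings exist: give the sampled value $U=0$ to one uniformly chosen agent and $U=1$ to the others. Principle 1 of Ali Taïga et al. asks agents to maximize the entropy of their empirical action distribution whenever all actions are equally likely to be optimal. For $G=2$, every coupling that obeys it is splitting.

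### 4.2 Analysis

**Theorem 2.** *In this environment, every splitting coupling $\gamma$ satisfies*

$$R(\gamma)\le4+16\,\varepsilon^{3/2}\sqrt{K/G}\,\ln N,\qquad\text{whereas}\qquad R(\gamma_{\rm ind})\ge2^{-17}\sqrt{\varepsilon K/G}.$$

For every $\varepsilon$, this matches (1) up to logarithmic factors and additive terms of polylogarithmic size. For $K\ge G$, the choice $\varepsilon=(K/G)^{-1/3}(\ln N)^{-2/3}$ gives

$$R(\gamma)\le20,\qquad R(\gamma_{\rm ind})\ge2^{-17}\left(\frac K{G\ln N}\right)^{1/3}.$$

A splitting team observes $Z$ at once, and has to investigate $\Theta$ only with probability $\varepsilon$. With constant probability, an independent team sends everyone right and learns that left is suboptimal. Posterior sampling then never takes the only reliable route to $z$ again. The team keeps paying to investigate $\Theta$, although one visit to $z$ would usually have shown this to be pointless.

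### 4.3 Two variants

Small changes to the environment show that Theorem 1 needs both the product assumption and a polynomial dependence on the size of the MDP.

**Proposition 1.**

*(a) For $G,K\ge2$, there is a correlated prior on the five-state environment with $R(\gamma)\le3$ for every splitting coupling and $R(\gamma_{\rm ind})\ge2^{-17}\sqrt{K/G}$.*

*(b) For $n\ge2$, $G=2$ and $K=n^2$, there is a product prior on deterministic layered MDPs with $H=3$, six non-terminal states and $A=n+1$, for which $R(\gamma)\le4$ for every splitting coupling and $R(\gamma_{\rm ind})\ge2^{-12}n$.*

## 5 COMPARING TEAMS ONE PAIR AT A TIME

Throughout this section, the MDP is layered and the prior is a product.

### 5.1 Regret as a sum of covariances

Given $M^*$, draw for each pair $x$ a stack of $N$ independent outcomes from $M_x^*$. The team's $n$th visit to $x$ returns the $n$th outcome, with simultaneous visits ordered by agent. Several teams can be run on the same stacks. Let $\nu_k(x)\le G(k-1)$ be a team's number of visits before episode $k$.

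Fix $x$, in layer $h$. Let $\mathcal O_n$ be generated by its first $n$ outcomes, and let $\Pi_n$ be the posterior of $M_x^*$ given $\mathcal O_n$. Let $\mathcal G_n$ be generated by $\mathcal O_n$, the laws and stacks of all other pairs, and all seeds.

Whether a run asks for outcome $n+1$ can be decided from $\mathcal G_n$. So $\nu_k(x)$ is a $\mathcal G$-stopping time, and $\mathcal H_k\subseteq\mathcal G_{\nu_k(x)}$. By independence, the law of $M_x^*$ given $\mathcal G_{\nu_k(x)}$ is $\Pi_{\nu_k(x)}$, which is $\mathcal H_k$-measurable. In particular, the posterior remains a product.

With all other pairs fixed, the optimal Q-value of $x$ is

$$q=\langle v_x,u_x\rangle\in[0,H],\qquad v_x=(1,V_{h+1}),$$

where the optimal value vector $V_{h+1}$ does not depend on $M_x$. Let $f_x(q)\in[0,1]$ be the probability of visiting $x$ under the policy that backward induction returns when this Q-value is set to $q$.

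The function $f_x$ is nondecreasing. Indeed, the value of any policy for the first $h$ layers is affine in $q$, with slope equal to its probability of visiting $x$. Adding the optimality inequalities at $q$ and $q'$ gives $(q-q')(f_x(q)-f_x(q'))\ge0$.

Using the true laws of the other pairs in $v_x$ and $f_x$, define

$$c_x(n)=\operatorname{Cov}_{\Pi_n}\big(q,f_x(q)\big)\ge0,\qquad C(\gamma)=G\sum_{k=1}^K\sum_x\mathbb E\,c_x(\nu_k(x)).$$

**Lemma 1.** *Every coupling satisfies $|GR(\gamma)-C(\gamma)|\lesssim G$.*

The process $c_x$ is the same for all teams, and a coupling determines only the counts at which it is evaluated. This removes the first obstacle of Section 3.2. The contribution of small counts can be bounded directly.

**Lemma 2.** *Fix a coupling, a pair $x$, an event $E$ and $m>0$. If the events $E_k\in\mathcal H_k$ satisfy $E_k\subseteq E\cap\{\nu_k(x)<m\}$, then*

$$G\sum_k\mathbb E\big[c_x(\nu_k(x))\mathbf 1_{E_k}\big]\lesssim\mathbb P(E)\sqrt m+G.$$

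### 5.2 When more data increases regret

For large counts, we need to limit how much $c_x$ can grow. The control must use only observations of $x$, since a team may know little about the other pairs. It must therefore cover every possible value vector at once. For $\ell\in\mathbb R^{S+1}$, define

$$\|\ell\|_n=\mathbb E_{\Pi_n}|\langle\ell,u_x\rangle|+\frac{\|\ell\|_\infty}{N^2},\qquad \Lambda_n=\max_{0\le i\le j\le n}\ \sup_{\ell\ne0}\frac{\|\ell\|_j}{\|\ell\|_i}.$$

The process $\Lambda_n\ge1$ is nondecreasing and $\mathcal O_n$-measurable.

**Lemma 3.** *With $D=S+1$, every $L\ge1$ satisfies*

$$\mathbb P(\Lambda_N\ge L)\le\frac{e^2D^2\big(1+D\ln(3N^2)\big)}L.$$

**Lemma 4.** *For all $\mathcal G$-stopping times $\tau,\nu\le N$ and all $L\ge1$,*

$$\mathbb E\big[c_x(\nu)\mathbf 1\{\tau\le\nu,\ \Lambda_\nu\le L\}\big]\le3L\,\mathbb E\,c_x(\tau)+\frac{LH}{N^2}.$$

These lemmas explain the exponent. No coupling $\gamma$ collects $m$ observations of $x$ in fewer than $m/G$ episodes, so in one of those episodes its expected covariance is at most $C(\gamma)/m$. While $\Lambda$ is of order $L$, another team pays about $\sqrt m/L$ before its $m$th observation and at most about $NLC(\gamma)/m$ afterwards. Balancing the two gives $(NC(\gamma)/L)^{1/3}$.

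## 6 DISCUSSION

For layered MDPs with product priors, Theorems 1 and 2 determine the largest possible gain from correlating posterior samples, in terms of $K$, $G$ and the regret of independent sampling. The gain is polynomial, and a single coordinated decision can realize it.

Our examples use priors tuned to $K$, so they do not predict the gain under a fixed conjugate prior. The lower bound requires exact posterior marginals and does not cover approximate methods such as Coordinated RLSVI. We have not optimized $\kappa$, and we leave open whether the same law holds when transition parameters are shared between layers.

## APPENDIX A RELATED WORK

**Concurrent posterior sampling.** The class of couplings and the entropy principle are due to Ali Taïga et al. (2022). They and Chen et al. (2022) give regret bounds that scale as $1/\sqrt G$. Goo & Hong (2026) study the minimax optimality of posterior sampling. These are worst-case results. We know of no earlier polynomial regret separation between independent and coordinated PSRL under a product prior, or of a matching limit on such separations.

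**Comparisons on a given prior.** Sellke & Valiant (2026) prove that sequential Thompson sampling with independent arms makes at most twice as many suboptimal pulls, in expectation, as any policy. Our comparison concerns regret in MDPs, where Theorem 2 rules out a constant factor even among couplings. Liu & Li (2016) study how prior probabilities affect regret in two-model problems.

**Informative actions.** Russo & Van Roy (2014) point out that Thompson sampling ignores an informative action once that action cannot be optimal. Our examples build on this, arranging for the coupling to decide whether the action is tried in time.

**Techniques.** We use the stack model (Lattimore & Szepesvári, 2020), the regret decomposition of Osband et al. (2013), and a Hellinger change of measure in the style of Foster et al. (2021). For bandits, the covariance expression is a form of the regret identity of Russo & Van Roy (2016). The proof of Lemma 3 uses maximal-determinant bases, known as Auerbach bases or barycentric spanners (Awerbuch & Kleinberg, 2008). Counting phases with a determinant is borrowed from Abbasi-Yadkori et al. (2011), although our norms are not monotone in time.

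## APPENDIX B PROOFS

### Preliminary estimates

*Counting.* Let $J_k=\nu_{k+1}(x)-\nu_k(x)\le G$. The $j$th visit to $x$ occurs in an episode with $\nu_k(x)\ge j-G$. Therefore

$$\sum_k\frac{J_k}{1+\nu_k(x)}\le G+1+\ln N,\qquad\sum_{k:\,\nu_k(x)<m}\frac{J_k}{\sqrt{1+\nu_k(x)}}\le G+2\sqrt m.\tag{2}$$

Fix $k,g$, and write $M=M_k^g$ and $\pi=\pi_M$. Let $d(x)$ and $d^*(x)$ be the probabilities that $\pi$ visits $x$ in $M$ and in $M^*$. Summing $\mathbb E[d^*(x)\mid\mathcal H_k]$ over agents gives $\mathbb E[J_k\mid\mathcal H_k]$. By (2),

$$W_k^g:=\sum_x\frac{d^*(x)}{1+\nu_k(x)}\qquad\text{satisfies}\qquad\sum_{k,g}\mathbb E\,W_k^g\lesssim G.\tag{3}$$

*Concentration.* Define the distance

$$\rho_x(M,M')^2=(r_x^M-r_x^{M'})^2+\Big\|\sqrt{P_x^M}-\sqrt{P_x^{M'}}\Big\|_2^2,$$

and let $\iota=\ln(4SA(S+1)N^2)$. For the empirical frequency $\hat p$ of $n$ Bernoulli$(p)$ trials, Chernoff's bound gives $\mathbb P(\mathrm{kl}(\hat p,p)>\iota/n)\le2e^{-\iota}$. Also $(\sqrt{\hat p}-\sqrt p)^2\le\mathrm{kl}(\hat p,p)$. Use this for each next state, use Hoeffding's inequality for the reward, and take a union bound. With probability at least $1-1/(2N)$, for all $x$ and $1\le n\le N$, the empirical law of the first $n$ outcomes is within squared distance $(S+1)\iota/n$ of $M_x^*$.

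The pairs $(\mathcal H_k,M)$ and $(\mathcal H_k,M^*)$ have the same law, and $\rho_x^2\le3$ always. By the triangle inequality, with probability at least $1-1/N$,

$$\rho_x(M,M^*)^2\le\frac{8(S+1)\iota}{1+\nu_k(x)}\qquad\text{for all }x.$$

Call this the good event for $(k,g)$. Put $e_x=\langle v_x^M,u_x^M-u_x^{M^*}\rangle$, so that $|e_x|\le H$ always. Since $\|P-P'\|_1\le2\|\sqrt P-\sqrt{P'}\|_2$, on the good event

$$|e_x|\lesssim(1+\nu_k(x))^{-1/2}.\tag{4}$$

*Change of measure.* Let $\eta$ be the Euclidean distance between the square roots of the laws of the state sequence under $\pi$ in $M$ and in $M^*$. Replace $M$ by $M^*$ one layer at a time, starting with the first. The squared distance across the replacement of layer $h$ equals

$$\sum_{x\text{ in layer }h}d^*(x)\Big\|\sqrt{P_x^M}-\sqrt{P_x^{M^*}}\Big\|_2^2.$$

The triangle inequality gives $\eta^2\lesssim W_k^g$ on the good event. By data processing, $|\sqrt{d(x)}-\sqrt{d^*(x)}|\le\eta$. Thus

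$$|d(x)-d^*(x)|\le2\eta\sqrt{d^*(x)}+\eta^2,\qquad d(x)\le2d^*(x)+2\eta^2.\tag{5}$$

### Proof of Lemma 1

Given $\mathcal H_k$, the models $M$ and $M^*$ are independent with the same product law. Their optimal values therefore have equal expectations. Unrolling the Bellman equation shows that the agent's expected regret in this episode is

$$\mathbb E\big[V_1^{M,\pi}-V_1^{M^*,\pi}\big]=\sum_x\mathbb E[d^*(x)e_x].$$

Condition further on all coordinates of $M$ except $x$. Then $d(x)e_x=f_x(q)(q-q')$, where $q$ and $q'$ come from two independent draws of $\Pi_{\nu_k(x)}$. Its mean is the covariance defining $c_x$, with the other coordinates taken from $M$. These have the same conditional law as those of $M^*$, so

$$\mathbb E[d(x)e_x\mid\mathcal H_k]=\mathbb E[c_x(\nu_k(x))\mid\mathcal H_k].\tag{6}$$

On the good event, (4) and (5) give

$$\sum_x|d(x)-d^*(x)|\,|e_x|\lesssim\eta\sqrt{W_k^g}+\eta^2\lesssim W_k^g.$$

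The complement contributes at most $SAH/N$ in expectation. Sum over $k,g$ and apply (3). □

### Proof of Lemma 2

By (4), (5) and (6), for each agent $g$,

$$\mathbb E\big[c_x(\nu_k(x))\mathbf 1_{E_k}\big]\lesssim\mathbb E\left[\frac{\mathbf 1_{E_k}\,d^*(x)}{\sqrt{1+\nu_k(x)}}\right]+\mathbb E\,W_k^g+\frac1N.$$

Since $E_k\in\mathcal H_k$, summing over $g$ replaces $d^*(x)$ by $J_k$. By (2), the first terms then sum to at most $\mathbb P(E)(G+2\sqrt m)$. The others sum to $\lesssim G$ by (3). □

### Proof of Lemma 3

Since $\|u_x\|_1\le2$, each $\|\cdot\|_n$ is a norm lying between $N^{-2}\|\cdot\|_\infty$ and $3\|\cdot\|_\infty$. Hence

$$\Gamma_n=\max\big\{|\det(\ell_1,\dots,\ell_D)|:\|\ell_i\|_n\le1\text{ for all }i\big\}$$

satisfies $\ln\Gamma_N-\ln\Gamma_0\le D\ln(3N^2)$.

Set $\sigma_0=0$. Let $\sigma_{j+1}$ be the first $n\in(\sigma_j,N]$ at which some $\ell$ satisfies $\|\ell\|_n<\|\ell\|_{\sigma_j}/(e^2D)$, or $\infty$ if there is none.

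When $\sigma_j<\infty$, choose measurably a basis $\ell_1,\dots,\ell_D$ attaining $\Gamma_{\sigma_j}$. Its vectors have norm one. By maximality and Cramer's rule, every $\ell=\sum_i a_i\ell_i$ satisfies

$$\max_i|a_i|\le\|\ell\|_{\sigma_j}\le\sum_i|a_i|.\tag{7}$$

The process $Y_n^j=\sum_i\|\ell_i\|_n$, for $\sigma_j\le n\le N$, is a nonnegative martingale starting at $D$.

*There are few phases.* Let $\sigma=\min(\sigma_{j+1},N)$. Normalizing the basis at time $\sigma$ and using $\ln y\le y-1$ gives

$$\ln\Gamma_\sigma-\ln\Gamma_{\sigma_j}\ge-\sum_i\ln\|\ell_i\|_\sigma\ge D-Y_\sigma^j.$$

If $\sigma_{j+1}<\infty$, take a vector $\ell$ that ends the phase, scaled so that $\|\ell\|_{\sigma_j}=1$. By (7), some coefficient has $|a_{i_0}|\ge1/D$. Replacing $\ell_{i_0}$ by $\ell$ before normalizing gives the stronger bound

$$\ln\Gamma_\sigma-\ln\Gamma_{\sigma_j}\ge2-\sum_{i\ne i_0}\ln\|\ell_i\|_\sigma\ge1+D-Y_\sigma^j.$$

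By optional stopping,

$$\mathbb E\big[(\ln\Gamma_\sigma-\ln\Gamma_{\sigma_j})\mathbf 1\{\sigma_j<\infty\}\big]\ge\mathbb P(\sigma_{j+1}<\infty).$$

The left sides telescope over $j$, so

$$\sum_{j\ge0}\mathbb P(\sigma_j<\infty)\le1+D\ln(3N^2).\tag{8}$$

*Large growth after a given phase is rare.* If $\sigma_j\le m<\sigma_{j+1}$ and $m\le n\le N$, then (7) and the definition of $\sigma_{j+1}$ give, for every $\ell$,

$$\|\ell\|_n\le Y_n^j\|\ell\|_{\sigma_j}\le e^2D\,Y_n^j\|\ell\|_m.$$

So $\Lambda_N\ge L$ requires some $Y^j$ to reach $L/(e^2D)$. By Doob's inequality, this has probability at most $\mathbb P(\sigma_j<\infty)\,e^2D^2/L$ for each $j$. Sum over $j$ and use (8). □

### Proof of Lemma 4

Write $f_x(q)=\int_0^1\mathbf 1\{f_x(q)>y\}\,dy$. By linearity of covariance, it suffices to prove the inequality for each indicator. The set $I=\{q\in[0,H]:f_x(q)>y\}$ is $\mathcal G_0$-measurable. By monotonicity, there is a $\mathcal G_0$-measurable $t\in[0,H]$ with $q\ge t$ on $I$ and $q\le t$ off $I$. Define the bounded $\mathcal G$-martingales

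$$p_n=\Pi_n(q\in I),\qquad a_n=\mathbb E_{\Pi_n}(q-t)_+,\qquad b_n=\mathbb E_{\Pi_n}(t-q)_+.$$

The covariance of $q$ and $\mathbf 1_I(q)$ is

$$\chi_n=(1-p_n)a_n+p_nb_n.$$

Since $P_x$ sums to one, $q-t=\langle\ell,u_x\rangle$ for $\ell=(1,V_{h+1}-t\mathbf 1)$, and $\|\ell\|_\infty\le H$. On the event $F=\{\tau\le\nu,\ \Lambda_\nu\le L\}$ we therefore have

$$a_\nu+b_\nu\le L\big(a_\tau+b_\tau+H/N^2\big).$$

Suppose that $p_\tau\le1/2$. Then $a_\tau\le2\chi_\tau$ and $p_\tau(a_\tau+b_\tau)\le\chi_\tau$. With $\sigma=\max(\tau,\nu)$,

$$\chi_\nu\mathbf 1_F\le a_\sigma+Lp_\sigma\big(a_\tau+b_\tau+H/N^2\big).$$

Optional stopping gives

$$\mathbb E[\chi_\nu\mathbf 1_F\mid\mathcal G_\tau]\le(2+L)\chi_\tau+LH/N^2.$$

When $p_\tau>1/2$, exchange $p$ with $1-p$ and $a$ with $b$ to obtain the same bound. Take expectations, integrate over $y$, and use $2+L\le3L$. □

### Proof of Theorem 1

Run both teams on the same model and stacks. Fix $x$, and let $\tau_k$ and $\nu_k$ be its counts under $\gamma$ and $\gamma'$ respectively. Put $B=C(\gamma)+G$.

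For $0<m\le N$, the first $\lceil m/G\rceil\le K$ episodes all have $\tau_k<m$. Every term of $C(\gamma)$ is nonnegative. So one of these episodes provides a stopping time $\tau$ with

$$\tau<m,\qquad\mathbb E\,c_x(\tau)\le B/m.\tag{9}$$

For each power of two $L\in[1,N]$, let $E_k^L=\{L\le\Lambda_{\nu_k}<2L\}$. This event is determined by the history of the second team. It lies in $\{\Lambda_N\ge L\}$, which has probability $\lesssim1/L$ by Lemma 3. Apply Lemma 2 to $E_k^L\cap\{\nu_k<m\}$, and apply Lemma 4 with (9) to $E_k^L\cap\{\nu_k\ge m\}$. This gives

$$G\sum_k\mathbb E\big[c_x(\nu_k)\mathbf 1_{E_k^L}\big]\lesssim\frac{\sqrt m}L+\frac{NLB}m+G.$$

The inequality also holds for $m>N$, because $\{\nu_k\ge m\}$ is then empty. With $m=(NL^2B)^{2/3}$, its right side is $2(NB/L)^{1/3}+G$.

Outside all the events $E_k^L$, we have $\Lambda_{\nu_k}\ge N$. Lemmas 2 and 3, with $m=N$, bound this remaining contribution by $\lesssim G$. Summing over $L$ and $x$,

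$$C(\gamma')\lesssim\big(N(C(\gamma)+G)\big)^{1/3}+G.$$

Applying Lemma 1 to both teams yields

$$GR(\gamma')\lesssim\big(G^2K(1+R(\gamma))\big)^{1/3}+G.$$

Dividing by $G$ proves the first claim. Taking $\gamma'=\gamma_{\rm ind}$ and rearranging gives (1). □

### Proof of Theorem 2

Let $\nu_k$ count the risky plays before episode $k$. Let $p_n$ be the posterior probability of $\Theta=1/2$ after $n$ risky rewards, and put $\psi_n=\sqrt{p_n(1-p_n)}\le1/2$. The next states in the risky stack are independent of $\Theta$ and of the rewards, so here we include them all in $\mathcal G_0$. By Bayes' rule,

$$\mathbb E[\psi_{n+1}\mid\mathcal G_n]=\alpha\psi_n,\qquad\alpha=\tfrac12\big(\sqrt{1-2\Delta}+\sqrt{1+2\Delta}\big).$$

From $\alpha^2=(1+\sqrt{1-4\Delta^2})/2$ we get $1-2\Delta^2\le\alpha\le e^{-\Delta^2/2}$. Thus $\alpha^{-n}\psi_n$ is a martingale and $\psi_n+\Delta^2n$ is a submartingale. Both start at $1/2$.

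*Splitting teams.* The first episode costs at most three per agent and reveals both $U$ and $Z$. There is no further regret outside $E=\{U=1,Z=1/4\}$, and $\mathbb P(E)\le\varepsilon$. On $E$, with $p=p_{\nu_k}$, an agent's conditional regret in episode $k\ge2$ is

$$p(1-p)(\Delta-\delta/8)+(1-p)p\,\delta/8=\Delta p(1-p).$$

Let $m=2\Delta^{-2}\ln N$. While $\nu_k<m$, we bound this regret by $\Delta$ times the probability $p$ of a risky play. These episodes contain at most $m+G$ risky plays, so they cost the team at most $\varepsilon\Delta(m+G)$ in expectation. For the other episodes, optional stopping gives

$$\mathbb E\big[\psi_{\nu_k}^2\mathbf 1\{\nu_k\ge m\}\big]\le\alpha^m\,\mathbb E\big[\alpha^{-\nu_k}\psi_{\nu_k}\big]\le\frac1{2N}.$$

Since $\Delta\le1/8$,

$$R(\gamma)\le3+\frac\Delta G\Big(\varepsilon(m+G)+\frac12\Big)\le4+16\,\varepsilon^{3/2}\sqrt{K/G}\,\ln N.$$

*Independent teams.* Let $F\in\mathcal G_0$ be the event that $U=1$, that nobody goes left in the first episode, and that no outcome in the risky stack leads to $z$. Then

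$$\mathbb P(F)\ge(1-1/G)\,(1-1/G)^G\,(1-N\delta)\ge1/16.$$

On $F$, the team learns that $U=1$ and never visits $z$. In any episode that starts with $z$ unvisited, each agent plays risky with conditional probability at most $\varepsilon$. Hence $\mathbb E[\nu_k\mathbf 1_F]\le\varepsilon N$. Optional stopping for the submartingale gives

$$\mathbb E[\psi_{\nu_k}\mathbf 1_F]\ge\tfrac12\mathbb P(F)-\Delta^2\varepsilon N\ge1/64.$$

For $k\ge2$, let $F_k\in\mathcal H_k$ be the event that $U=1$ has been observed and $z$ is unvisited. It contains $F$, so $\mathbb E[\psi_{\nu_k}^2\mathbf 1_{F_k}]\ge2^{-12}$ by Jensen's inequality.

On $F_k$, the conditional probability that a given agent plays risky while $\Theta=1/2-\Delta$ is $\varepsilon\psi_{\nu_k}^2$. Each such play has regret at least $\Delta/2$. Therefore

$$R(\gamma_{\rm ind})\ge2^{-13}(K-1)\varepsilon\Delta\ge2^{-17}\sqrt{\varepsilon K/G}.\qquad\square$$

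### Proof of Proposition 1

*(a)* Take $\varepsilon=1$ in Section 4.1, but let $Z=\Theta/2$. Left is still optimal exactly when $U=0$. Risky is optimal exactly when $\Theta=1/2$, and otherwise loses at least $\Delta/2$. A splitting team knows the whole model after one episode.

The lower bound in Theorem 2 counts only risky plays with $\Theta=1/2-\Delta$ in episodes that start with $z$ unvisited. The law of this count is the same as under the product prior with $\varepsilon=1$, so the same bound holds.

*(b)* Take $\varepsilon=1/n$, and replace the risky action by $n$ actions, called doors, each with reward $1/2$. Independently, each door is open with probability $1/n$. An open door always leads to $z$, and a closed door always leads to a new state with reward zero. Left remains optimal exactly when $U=0$. At $s_1$, backward induction chooses the first open door if $Z=1/4$ and such a door exists. Otherwise it chooses safe.

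After the first episode, a splitting team has regret only if $U=1$ and $Z=1/4$. In that case, every model consistent with the history either chooses an untried door or makes one common choice: the first door known to be open, or safe if there is none. Since the sampled and true models have the same conditional law, the probability that they disagree is at most twice the probability that the agent plays an untried door. There are at most $2n$ such plays, and a disagreement costs at most $1/4$. The team's expected regret after the first episode is thus at most $\varepsilon n=1$, and $R(\gamma)\le4$.

For the independent team, let $F$ be the event that $U=1$, that nobody goes left in the first episode, and that all doors are closed. Then $\mathbb P(F)\ge1/32$. On $F$, the state $z$ is never visited and each door play costs $1/8$. Let $Y$ count the door plays. Given $F$ and the history, in any episode $k\ge2$ with at least $n/2$ untried doors, the first agent plays a door with probability at least

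$$\frac1n\Big(1-(1-1/n)^{n/2}\Big)\ge\frac1{3n}.$$

If $\mathbb P(Y\ge n/2\mid F)\ge1/2$, then $\mathbb E[Y\mid F]\ge n/4$. Otherwise, each episode starts with at least $n/2$ untried doors with conditional probability at least $1/2$, so $\mathbb E[Y\mid F]\ge(n^2-1)/(6n)\ge n/8$. In both cases,

$$R(\gamma_{\rm ind})\ge\frac12\cdot\frac1{32}\cdot\frac18\cdot\frac n8=2^{-12}n.\qquad\square$$
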